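# The price of interpolation for parameterized quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds on the risk of parameterized quantum circuits (PQCs) have recently been argued to peak where the number of parameters $p$ meets the number of samples $N$. We determine how much risk interpolation itself forces, for circuits with arbitrary data encodings in which each parameter enters one Pauli rotation. Under Gaussian label noise of variance $\sigma^2$, with high probability every interpolating parameter vector has excess risk at least of order $\sigma^2(2N+1)^{-p/N}$. Conversely, for non-atomic inputs, a bounded target and every $p\ge N$, we construct a problem-dependent circuit with rescaled output whose best interpolator has excess risk $O(\sigma^2(12/N)^{p/N})$. The optimum at $p=N$ is therefore of order $\sigma^2/N$, whereas full-rank linear models have expected excess risk at least $\sigma^2N$. A second construction fits bounded noise with a bounded observable and excess risk $N^{-\Omega(p/N)}$, and its parameters can be computed in polynomial time. The constructions exhibit global minima. We do not claim that gradient descent finds them.

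---

A model that fits noisy labels exactly must deviate from the target function on the training set. How far this deviation has to spread to unseen inputs is a basic question for any learning model, including *parameterized quantum circuits* (PQCs).

For linear models, the answer explains the peak of the *double descent* curve [1]. Every interpolator with $p$ features pays an excess risk of order at least $\sigma^2N/p$ [2, 3]. Under a full-rank condition, ridgeless regression pays at least $\sigma^2N/(p+1-N)$ in expectation, whatever the features [4]. At $p=N$ the interpolator is unique, so no interpolating algorithm avoids the peak. Nonparametric estimators, in contrast, can hide the noise in narrow spikes [5].

In quantum machine learning, interpolation peaks have been analyzed for kernel methods [6, 7] and linear readouts [8, 9]. Ref. [10] obtains benign overfitting from spikes built of many Fourier features. Ref. [11] treats circuits that depend nonlinearly on their parameters. Under seven assumptions, including spectral stability during training, it argues that a lower bound on the risk at local minima is largest at $p=N$. One would like to strengthen this to an unconditional peak of the risk itself, as in Ref. [4]. The linear bounds are of little help here, because a circuit with $p$ rotations can span $3^p$ features.

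In this work, we find the best unconditional bound, up to the constant in the base. It is $\sigma^2(\Theta(1)/N)^{p/N}$, and it has no peak. We also show that output rescaling, used in Ref. [11] as a numerical device, changes the optimal exponent.

## Preliminaries

We draw $N$ independent samples $(x_i,y_i)$ with real, square-integrable labels. Let $\mu$ be the input distribution, $f^*(x)=\mathbb E[y\mid x]$ the target, and $\xi_i=y_i-f^*(x_i)$ the noise. A *PQC with $p$ angles* is a model

$$
f_\vartheta(x)=\operatorname{Tr}\{U\rho_0U^\dagger O\},\qquad
U=U_p(x)\,e^{-i\vartheta_pP_p/2}\cdots U_1(x)\,e^{-i\vartheta_1P_1/2}\,U_0(x),
$$

where the $P_j$ are Pauli strings, the $U_j(x)$ are arbitrary measurable unitaries, and $O$ is Hermitian. The circuit is fixed before the sample is drawn. Any output rescaling is absorbed into $O$. Each output of the circuits simulated in Ref. [11] has this form.

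The *excess risk* is

$$
\mathcal E(\vartheta)=\|f_\vartheta-f^*\|_{L^2(\mu)}^2 .
$$

The expected risk of Ref. [11] equals the Bayes risk plus $\mathcal E/2$. We call $\vartheta$ *interpolating* if $f_\vartheta(x_i)=y_i$ for all $i$. Such a vector is a global minimum of the empirical risk. The *sample Jacobian* is the matrix with columns $\nabla_\vartheta f_\vartheta(x_i)$. The letters $c,C$ denote positive absolute constants whose values may change.

## The cost of fitting noise with PQCs

Our first result holds for every encoding, width and output scale.

**Theorem 1 (Lower bound on the excess risk).** *Consider any PQC with $p$ angles.*

*(a) With probability at least $1-\delta$, every interpolating $\vartheta$ satisfies*

$$
\mathcal E(\vartheta)\ \ge\ \Big(\delta\prod_{i=1}^N\xi_i^2\Big)^{1/N}(2N+1)^{-p/N}.
$$

*(b) With probability at least $1-2^{-N}$, the following holds. If $|\xi_i|\ge\sigma$ for at least half of the samples, then every $\vartheta$ with mean squared training error at most $\sigma^2/16$ satisfies*

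$$
\mathcal E(\vartheta)\ \ge\ 2^{-10}\sigma^2(2N+1)^{-4p/N}.
$$

For noise $\mathcal N(0,\sigma^2)$, the geometric mean of the $\xi_i^2$ converges to $0.28\ldots\times\sigma^2$. Part (a) then gives $\mathcal E\ge\frac14\sigma^2(2N+1)^{-p/N}$ with probability tending to one. The proof, in Appendix A, applies a dimension count to the $N$-th tensor power of the model.

At $p=N$ this bound is smaller than the linear one by a factor of order $N^2$. Our main result is that it is nevertheless attained.

**Theorem 2 (Matching construction).** *Let $\mu$ be non-atomic, let $f^*$ be bounded, and let the noise have a non-atomic law with variance $\sigma^2$. For every $\delta>0$ there are constants $C_\delta,N_\delta$, depending only on $\delta$, such that for all $p\ge N\ge N_\delta$ some PQC with $p$ angles has the following property. With probability at least $1-\delta$, there is an interpolating $\vartheta$ whose sample Jacobian has rank $N$ and for which*

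$$
\mathcal E(\vartheta)\ \le\ C_\delta\,\sigma^2\,(12/N)^{p/N}.
$$

In the construction (Appendix B), the angles have widely separated magnitudes. Their ordering selects the positions of $N$ spikes, and their values set the heights. At $p=N$ the $N!$ orderings give each spike about $N$ possible positions, at no cost in continuous degrees of freedom.

That circuit has $f^*$ built in and uses a very large observable. The next one avoids both features, at the price of a smaller constant in the exponent.

**Theorem 3 (Construction with a bounded observable).** *Let $\mu$ be non-atomic, $M>0$, $N\ge C$ and $p\ge CN/\log N$. There is a PQC with $p$ angles, $O((p/N)\log N)$ qubits and $\|O\|\le CM$, depending only on $\mu,M,N,p$, with the following property. With probability $1-O(1/N)$ over the inputs, for every $r\in[-M,M]^N$ there is a $\vartheta$ such that*

$$
\|f_\vartheta\|_{L^2(\mu)}^2\le CM^2N^{-cp/N}
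$$

*and*

*(a) if $p\ge N$, then $f_\vartheta(x_i)=r_i$ for all $i$, and the sample Jacobian has rank $N$;*

*(b) if $p<N$, then $|f_\vartheta(x_i)-r_i|\le CMN^{-cp/N}$ for all $i$.*

*Given the data layers at the training inputs, $\vartheta$ can be computed in time polynomial in $p$ and the number of digits required.*

The proof is in Appendix C. Since $r$ is arbitrary, the result extends to unknown targets. Suppose the labels are bounded, and a PQC with $k$ angles and a bounded observable has been trained to excess risk $\varepsilon_0$. Run the circuit of Theorem 3 with $N$ angles next to it, add the two observables, and let $r$ be the residuals. The combined circuit has $N+k$ angles, interpolates, and satisfies

$$
\sqrt{\mathcal E}\le\sqrt{\varepsilon_0}+O(N^{-c}).
$$

Any such consistent learner with $k=o(N)$ thus becomes a consistent interpolator with $p/N\to1$.

Theorems 1(b) and 3 also locate the actual transition. For labels that are pure noise $\pm\sigma$, a circuit can achieve vanishing training error together with vanishing excess risk if and only if $p\log N/N\to\infty$. This is the scale of the generalization bound of Ref. [12], and it lies below the interpolation threshold.

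Finally, some loss in the exponent of Theorem 3 is unavoidable (Appendix D).

**Theorem 4 (Rescaling changes the exponent).** *Let the noise be $\mathcal N(0,\sigma^2)$ with fixed $\sigma>0$. Consider PQCs with $p/N\to\gamma\in[1,\infty)$ and $\|O\|\le N^{o(1)}$. For every $a>\gamma/2$, with probability tending to one, every interpolating $\vartheta$ has $\mathcal E(\vartheta)>N^{-a}$.*

## Discussion

Theorem 2 covers Gaussian inputs and the squared loss, and its minima have full-rank sample Jacobians. No argument using only these features can force more than $O(\sigma^2/N)$ excess risk at $p=N$. A peak must come from the particular architecture, or from the way training chooses among the minima. This agrees with the conditional form of the theorem in Ref. [11], whose spectral assumptions we do not claim for our circuits, and with its experiments.

Our constructions use piecewise constant encodings given by tables, and their constants are far from practical. In Theorem 3 the table has polynomial size when $p=O(N)$.

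Two questions remain open. The first is whether gradient descent can reach comparable minima with $p=O(N)$. The second is the optimal exponent for observables of norm $N^{o(1)}$, which lies between $cp/N$ and $p/(2N)$.

# Supplementary Material

## Appendix A: Proof of Theorem 1

**Lemma A.1 (Products of errors).** *Let $x_1,\dots,x_s$ be independent with law $\mu$. With probability at least $1-\delta$, simultaneously for all $\vartheta$,*

$$
\prod_{i=1}^s\big(f_\vartheta(x_i)-f^*(x_i)\big)^2\le\delta^{-1}(2s+1)^p\,\mathcal E(\vartheta)^s .
$$

*Proof.* In each angle, $f_\vartheta(x)-f^*(x)$ is a trigonometric polynomial of degree at most one. Hence

$$
F_\vartheta(x_1,\dots,x_s)=\prod_{i=1}^s\big(f_\vartheta(x_i)-f^*(x_i)\big)
$$

has degree at most $s$ in each angle. Its coefficient functions span a subspace of $L^2(\mu^s)$ of dimension at most $(2s+1)^p$.

Let $(\phi_l)$ be an orthonormal basis of this subspace. There are finitely many coefficient functions, so outside a single null set Cauchy–Schwarz gives, for all $\vartheta$,

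$$
F_\vartheta^2\le\|F_\vartheta\|^2\sum_l\phi_l^2 .
$$

By independence, $\|F_\vartheta\|^2=\mathcal E(\vartheta)^s$. The sum $\sum_l\phi_l^2$, the usual leverage function of a linear space, has expectation at most $(2s+1)^p$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 1.* Part (a) is the case $s=N$.

For (b), apply the lemma with $\delta=4^{-N}$ to every subsample of size $s=\lceil N/4\rceil$. At most $N/4$ training errors exceed $\sigma/2$ in absolute value. Hence some $s$ samples satisfy $|f_\vartheta(x_i)-f^*(x_i)|\ge\sigma/2$. This gives

$$
\mathcal E(\vartheta)\ge\tfrac14\sigma^2\,4^{-N/s}(2s+1)^{-p/s},
$$

which implies the claim. ∎

## Appendix B: Proof of Theorem 2

Here and in Appendix C, we partition the input space into $O(1/\omega)$ *cells* of probability at most

$$
\omega=N^{-3-p/N}.
$$

The training inputs occupy distinct cells with probability at least $1-1/N$, and we work on this event. Each cell receives an independent random table entry. We bound failure probabilities jointly over the table and the sample. Averaging then yields one fixed table with the same bound.

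The degeneration used below follows the idea of Viro's patchworking [13]. The second-moment argument adapts the path counting used for oriented percolation on the hypercube [14].

**Levels.** Put $\gamma=p/N$. Let $n=N$ if $p>N$, and $n=N-1$ if $p=N$. Define

$$
\gamma'=\max\Big\{1,\frac{p-1}{n+1}\Big\},\qquad
l_k=\lceil k\gamma'\rceil\quad(0\le k\le n),\qquad l_{n+1}=p .
$$

Then $\gamma(1-2/N)\le\gamma'\le\gamma$, and consecutive levels differ by at least $\lfloor\gamma'\rfloor\ge\gamma/4$. The offsets $o_k=l_k-k\gamma'$ satisfy

$$
0=o_0\le o_k\le o_{n+1}\le1. \tag{B1}
$$

A *chain* is a sequence $A_1\subset\dots\subset A_n\subset[p]$ with $|A_k|=l_k$. For $T\subseteq[n]$, let $\pi(T)$ be the probability that a uniformly random chain agrees with a given chain at all indices in $T$.

**Lemma B.1 (Overlap of chains).** *There is an absolute constant $C_0\ge1$ such that, with $q=C_0(12/N)^\gamma$,*

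$$
\sum_{|T|=s}\pi(T)\le(s+1)\,q^s .
$$

*Proof.* The set $T$ cuts the index interval $[0,n+1]$ into $s+1$ blocks. A block from $a$ to $b$ has length $d=b-a$ and size

$$
h=l_b-l_a=d\gamma'+\Delta,\qquad\Delta=o_b-o_a\in[-1,1].
$$

We have $\pi(T)=\prod h!/p!$, with the product over all blocks.

Set aside one block of largest size, and write $\prod'$ for the product over the other $s$ blocks. These have $h\le p/2$. They form a prefix and a suffix, so by (B1) their values of $\Delta$ have a nonnegative sum. Using $p!/(p-L)!\ge(p/e)^L$ and $h!\le e\sqrt h\,(h/e)^h$, we obtain

$$
\pi(T)\le{\prod}'\,e\sqrt h\,(h/p)^hN^{\Delta}
={\prod}'\,e\sqrt h\,(h/\gamma)^{\Delta}(h/p)^{d\gamma'} .
$$

Since $\gamma/4\le h\le2d\gamma$, we have $(h/\gamma)^\Delta\le4d$. Since $h/p\le\min\{1/2,\,2d/N\}$ and $d\,2^{1-d}\le1$, we also have

$$
(h/p)^{d\gamma'}\le(2/N)^{\gamma'}(d\,2^{1-d})^{\gamma'}\le(2/N)^{\gamma'}d\,2^{1-d}.
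$$

Each factor is therefore at most $C\sqrt\gamma\,(2/N)^{\gamma'}d^{5/2}2^{-d}$. The sum of this bound over $d\ge1$ is at most $q$, because $\sqrt\gamma\le2^\gamma$ and $N^{2/N}\le3$.

Finally, $T$ is determined by the rank of the discarded block among the $s+1$ blocks and by the lengths of the others. Summing over these choices proves the lemma. ∎

**Lemma B.2 (A chain containing every color).** *Suppose that each subset of $[p]$ with size in $\{l_1,\dots,l_n\}$ independently receives at most one of $n$ colors, each color having probability $\eta'$. If $z=eq/(n\eta')<1$, then with probability at least $(1-z)^2$ some chain contains all $n$ colors.*

*Proof.* Let $Z$ count the pairs consisting of a chain and an ordering of the colors that the coloring realizes. Suppose two such pairs agree in both set and color at exactly $j$ indices. They are then realized together with probability at most $\eta'^{\,2n-j}$, since a common set with different colors is impossible. Therefore

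$$
\frac{\mathbb EZ^2}{(\mathbb EZ)^2}
\le\sum_{T\subseteq[n]}\eta'^{-|T|}\,\frac{(n-|T|)!}{n!}\,\pi(T)
\le\sum_{s\ge0}(s+1)z^s=(1-z)^{-2}.
$$

The claim follows from $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

*Proof of Theorem 2.* Let $\lambda\ge1$ be a large constant depending on $\delta$, and put $\eta=\lambda q/N$. Choose $N_\delta$ so that $N\eta\le1/2$ and $\lambda/N\le1/2$.

*The circuit.* The table entry of a cell consists of independent bits $g_A$, one for each $A\subseteq[p]$ with size in $\{l_1,\dots,l_N\}$. Each bit has mean $\eta$. The only exception is $g_{[p]}$, which occurs when $p=N$ and has mean $\lambda/N$. Write $g_A(x)$ for the bit of the cell containing $x$.

For $\tau>0$ and $W_k=\sum_{j\le k}j\,(l_j-l_{j-1})$, define

$$
f_\vartheta(x)=f^*(x)+\sum_{k=1}^N\tau^{-W_k}\sum_{|A|=l_k}g_A(x)\prod_{j\in A}\sin\vartheta_j. \tag{B2}
$$

This is a PQC with $p$ angles. Prepare $p$ qubits in the states $R_Y(\vartheta_j)|0\rangle$ and a second register in the uniform superposition of all subsets $A$. Let a data layer write $g_A(x)$ into a flag qubit. The observable

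$$
2^p\sum_k\tau^{-W_k}\sum_{|A|=l_k}\Big(\prod_{j\in A}X_j\Big)\otimes|A\rangle\langle A|\otimes|1\rangle\langle1|
$$

gives the sum in (B2). One more qubit, with a data-dependent rotation, supplies $f^*$.

*Choosing a chain.* Give a proper subset $A$ the color $i$ if $x_i$ is the only training input with $g_A(x_i)=1$. Each color has probability $\eta'=\eta(1-\eta)^{N-1}\ge\eta/2$.

If $p>N$, Lemma B.2 gives a chain containing all $N$ colors, except with probability $O(1/\lambda)$. Let $a_k=\xi_i$ when $A_k$ has color $i$.

If $p=N$, the set $I=\{i:g_{[p]}(x_i)=1\}$ is nonempty except with probability at most $e^{-\lambda}$. Pick $i_0\in I$ and apply Lemma B.2 to the other $N-1$ colors. Put $A_N=[p]$ and $a_N=\xi_{i_0}$. For $k<N$, put $a_k=\xi_i-\mathbf 1_{i\in I}\,\xi_{i_0}$ when $A_k$ has color $i$.

In both cases the matrix $(g_{A_k}(x_i))_{i,k}$ is invertible, all $a_k$ are almost surely nonzero, and

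$$
F(x)=\sum_{k=1}^Na_k\,g_{A_k}(x)\qquad\text{satisfies}\qquad F(x_i)=\xi_i .
$$

*The risk.* The chain and the coefficients depend only on the sample and on the table entries of its cells. Let $\eta_k$ be the mean of $g_{A_k}$. On any other cell, the conditional expectation of $F^2$ is at most

$$
\sum_k\eta_ka_k^2+\Big(\sum_k\eta_k|a_k|\Big)^2\le2\sum_k\eta_ka_k^2,
$$

because $\sum_k\eta_k\le1$.

The expectation of the right side, restricted to the event that the chain exists, is $O(\lambda^2q\sigma^2)$. For $p=N$ this uses $q\ge1/N$ and $\xi_{i_0}^2\le\sum_{i\in I}\xi_i^2$, where the last sum has mean at most $\lambda\sigma^2$. The training cells contribute at most $\omega\sum_i\xi_i^2$ to $\|F\|^2$, with mean at most $q\sigma^2$.

By Markov's inequality, with probability at least $1-\delta/2$ the chain exists and

$$
\|F\|^2<C_\delta\,\sigma^2(12/N)^\gamma. \tag{B3}
$$

*Exact interpolation.* Put $A_0=\emptyset$ and $a_0=1$. For $j\in A_k\setminus A_{k-1}$ set $\sin\vartheta_j=\tau^k\alpha_j$, where one $\alpha_j$ in this block equals $a_k/a_{k-1}$ and the others equal one. This is possible for small $\tau$. Set the remaining angles to zero.

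Among the subsets of $A_N$ of size $l_k$, the set $A_k$ alone minimizes the exponent of $\tau$ in $\prod_{j\in A}\sin\vartheta_j$, and the minimum is $W_k$. Hence $f_\vartheta-f^*$ is a polynomial in $\tau$ with constant term $F$. Its coefficients are smooth functions of $a\in(\mathbb R\setminus\{0\})^N$.

At $\tau=0$, the derivative of the training outputs with respect to $a$ is the invertible matrix above. For all sufficiently small $\tau$, the implicit function theorem gives a nearby $a$ that interpolates exactly, with an invertible derivative. By the chain rule, the sample Jacobian has rank $N$. There are finitely many cells, so the strict inequality (B3) persists for $f_\vartheta-f^*$.

How small $\tau$ must be depends on the outcome. By Fatou's lemma, one fixed $\tau>0$ succeeds with probability at least $1-\delta$. ∎

## Appendix C: Proof of Theorem 3

We first show that $2^n$ angles can hold $2^n$ small real numbers and, at the same time, order $n2^n$ bits. The triangular construction comes from the coin-weighing schemes of Lindström and of Cantor and Mills [15]. We use the bits as a Bloom-type filter [16] that directs each training input to its own real number. Collisions are resolved by expansion, in the spirit of Ref. [17].

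A *probe* is a linear form in the angles with coefficients in $\{0,\pm1\}$. Fix $b=18$.

**Lemma C.1 (Storing bits and reals together).** *On $2^n$ angles there are $2^n$ linearly independent probes, called slots, and between $2^n(n/(2b)-1)$ and $n2^n$ further probes, called locations, with the following properties.*

1. *Each location is an average of slots.*
2. *Assign a bit $z$ to each location. One can efficiently give the slots values in $2\pi\mathbb Z$ such that each location is within $\pi2^{-b}$ of $\pi z$ modulo $2\pi$.*

*Proof.* Index the angles by $v\in\{0,1\}^n$, and let $\chi_A(v)=(-1)^{\sum_{j\in A}v_j}$. The slots are the Walsh coefficients

$$
w_A=\sum_v\chi_A(v)\,\vartheta_v,\qquad A\subseteq[n].
$$

For each positive multiple $j$ of $b$ with $j\le|A|$, let $A^{(j)}$ consist of the first $j$ elements of $A$. The locations are

$$
\varphi_{A,j}=\sum_{v:\ v=0\text{ on }A^{(j)}}\chi_A(v)\,\vartheta_v
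=2^{-j}\sum_{T\subseteq A^{(j)}}w_{A\setminus T}.
$$

There are $\sum_A\lfloor|A|/b\rfloor$ of them, and the first property holds.

Choose $w_A=2\pi k_A$ in order of increasing $|A|$. Then $\varphi_{A,j}=2\pi2^{-j}(k_A+k')$, where the integer $k'$ is already fixed. Choose the base-$2^b$ digits of $k_A$ starting from the least significant one. The $t$-th digit moves $\varphi_{A,tb}$ through $2^b$ equally spaced points of the circle, and later digits do not change it modulo $2\pi$. Take the point closest to the target. ∎

If we now add $u\in[-2^{-b},2^{-b}]$ to each slot, every location $\varphi$ stays within $(\pi+1)2^{-b}$ of its target. Measuring $(|0\rangle+e^{i\varphi}|1\rangle)/\sqrt2$ in the $X$ basis returns the stored bit, except with probability at most $\beta=2^{-33}$. For a slot, the corresponding state has $\langle Y\rangle=\sin u$.

**The table.** Split the angles into $G=\lfloor p/\sqrt N\rfloor$ groups whose sizes differ by at most one. Let $2^n$ be the largest power of two not exceeding $\sqrt N$. Apply Lemma C.1 to $2^n$ angles of each group, and regard every remaining angle as a slot. This gives $p$ slots and $Q$ locations, with

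$$
c\,p\log N\le Q\le p\log_2N .
$$

Put $m=32\lfloor2^{-38}Q/N\rfloor$. Put $D=\lceil12\ln p\rceil$ if $p\ge N$, and $D=0$ otherwise. Under the hypotheses of the theorem,

$$
m\ge32,\qquad N^{cp/N}\le2^m\le N^{p/N},\qquad mN\le2^{-33}Q,\qquad m+D\le G/2 .
$$

Each cell draws $m+D$ distinct groups in uniformly random order. It selects a uniform location in each of the first $m$ groups, and a uniform slot in each of the last $D$. Given the previous choices, a selected location lies in a fixed set $W$ with probability at most $2|W|/Q$.

**Lemma C.2 (Private locations and slots).** *With probability $1-O(1/N)$, each training input can be assigned $15m/16$ of its locations, with no location assigned twice. If $p\ge N$, each can also be assigned one of its slots, with no slot assigned twice.*

*Proof.* By Hall's theorem, the first claim holds if any $s$ training inputs select at least $15ms/16$ distinct locations. Expose their $ms$ choices in turn. Each repeats an earlier one with conditional probability at most $2ms/Q\le2^{-32}s/N$. The total failure probability is at most

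$$
\sum_{s=1}^N\binom Ns2^{ms}\Big(\frac{2^{-32}s}{N}\Big)^{ms/16}
\le\sum_{s=1}^N\Big(\frac{s}{2N}\Big)^s\le\frac2N .
$$

For the second claim, let $\nu$ be the law of a uniform slot in a uniform group. It gives each slot a probability between $3/(4p)$ and $5/(4p)$. By Maclaurin's inequality, all $D$ slots of a cell lie in a set $W$ with probability at most $\nu(W)^D$.

Hall's condition fails only if some $s$ inputs have all their slots in a set of size $s-1$. For $s\le p/2$ this has probability at most $p^{2s}(5/8)^{Ds}$. For $s>p/2$, put $v=p-s+1$. The probability is then at most $p^{2v}e^{-3vD/8}$. These bounds sum to $O(1/p)$. ∎

*Proof of Theorem 3.*

*The circuit.* Prepare $m+D$ qubits in $|+\rangle$, one for each probe selected by the cell of $x$. The trainable gates are $R_Z(\vartheta_1),\dots,R_Z(\vartheta_p)$, all acting on one additional wire.

The selected probes lie in distinct groups, so each angle occurs in at most one of them. The data layers swap the corresponding qubit onto the additional wire for that rotation, and conjugate by $X$ if the coefficient is $-1$. Each probe qubit ends in the state $(|0\rangle+e^{i\varphi}|1\rangle)/\sqrt2$, where $\varphi$ is the value of its probe.

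Choose greedily words $z_0=0,z_1,\dots,z_J\in\{0,1\}^m$ with pairwise distances exceeding $m/4$. By Hoeffding's bound on the size of a Hamming ball, we can take $J+1\ge e^{m/8}$. In particular, $J\ge D$. Let $\Pi_t$ project the first $m$ qubits onto the $X$-basis strings within distance $m/8$ of $z_t$. These projectors are mutually orthogonal. Define

$$
O=\Lambda\sum_{t=1}^D\Pi_t\otimes Y_{m+t}\quad(p\ge N),\qquad
O=\sum_{t=1}^J\bar r_t\,\Pi_t\quad(p<N).
$$

Here $\Lambda=2^{b+1}M$, and the values $\bar r_t\in[-M,M]$ form an $(M/J)$-net of that interval. In both cases $\|O\|\le\Lambda$.

*Storing the addresses.* For $p\ge N$, let $t_i$ be the index of the slot assigned to $x_i$. For $p<N$, let $t_i$ index the net point nearest to $r_i$. At the locations assigned to $x_i$, store the corresponding bits of $z_{t_i}$. Store zero at all other locations.

The outcome at $x_i$ misses $\Pi_{t_i}$ only if more than $m/16$ stored bits are misread. Even if the outcome of any one qubit is prescribed, this has probability at most

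$$
2^m\beta^{m/16}\le2^{-m}. \tag{C1}
$$

For $p<N$, take all $u=0$. Then $|f_\vartheta(x_i)-r_i|\le M/J+2M2^{-m}$, which proves the fitting claim in (b).

*Exact interpolation.* For $p\ge N$, add $u_i\in[-2^{-b},2^{-b}]$ to the slot assigned to $x_i$, and zero to all unassigned slots. Write

$$
f_\vartheta(x_i)/\Lambda=\sin u_i+R_i(u).
$$

The remainder $R_i$ is an expectation over the $m$ measured bits. Its integrand is bounded by $2$ and vanishes when the outcome lies in $\Pi_{t_i}$.

By (C1), differentiating the integrand contributes at most $2\cdot2^{-m}$ to $\|\nabla R_i\|_1$. Also by (C1), differentiating the law of one measured bit with respect to its location contributes at most $2\cdot2^{-m}$. Locations are averages of slots, so

$$
\|\nabla R_i\|_1\le2(m+1)2^{-m}\le1/4 .
$$

The map $u_i\mapsto u_i-(f_\vartheta(x_i)-r_i)/\Lambda$ is therefore $\frac12$-Lipschitz in the maximum norm. It sends $0$ to $r/\Lambda$, whose norm is at most $2^{-b}/2$, so it maps the cube into itself. Its fixed point interpolates $r$. The derivative of the training outputs with respect to $u$ is strictly diagonally dominant, so the sample Jacobian has rank $N$.

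The matchings, the digits and the contraction iteration can all be computed in polynomial time.

*Unseen inputs.* Call a location *used* if some training cell selects it. For any other cell $\kappa$, toss one independent coin for each of its $m$ locations, with bias $1$ if the location is used and $\beta$ otherwise. Let $a(\kappa)$ be the probability of obtaining more than $m/8$ ones.

Every string accepted by some $\Pi_t$ with $t\ge1$ has weight above $m/8$. Hence $|f_\vartheta|\le\Lambda\,a(\kappa)$ on $\kappa$, for every choice of $r$.

Given the training cells and their entries, the variables $a(\kappa)\in[0,1]$ are independent, with

$$
\mathbb E\,a(\kappa)\le2^m(\beta+2mN/Q)^{m/8}\le2^{-m}.
$$

The sum $\sum_\kappa\mu(\kappa)a(\kappa)$ has variance at most $\omega2^{-m}$. By Chebyshev's inequality, it exceeds $2\cdot2^{-m}$ with probability at most $\omega2^m\le N^{-3}$. The training cells have total mass at most $N\omega\le2^{-m}$. Thus $\|f_\vartheta\|^2\le3\Lambda^22^{-m}$, as claimed. None of the exceptional events depends on $r$. ∎

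## Appendix D: Proof of Theorem 4

We combine randomized rounding with the counting argument for approximate membership filters [18].

*Proof.* Let $\Lambda=\max\{1,\|O\|\}$. Choose $\eta>0$ with $a(1-\eta)>\gamma/2$, and $\kappa>0$ with $\mathbb P(|\xi|\le3\kappa)\le\eta/2$. With probability tending to one, at least $(1-\eta)N$ samples have $|\xi_i|>3\kappa$.

Consider the grid on the parameter torus with spacing

$$
h=\frac{2\pi}{\lceil\Lambda\sqrt p\,\ln N\rceil}.
$$

It has $N^{(\gamma/2+o(1))N}$ points. Given $\vartheta$, round each angle independently and without bias to an adjacent grid value, and call the result $\tilde\vartheta$.

The output is a trigonometric polynomial of degree one in each angle, so its first and second derivatives in that angle are bounded by $\Lambda$. Rounding one angle at a time gives

$$
|\mathbb Ef_{\tilde\vartheta}(x)-f_\vartheta(x)|\le p\Lambda h^2/8=o(1).
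$$

McDiarmid's inequality, with differences $\Lambda h$, then shows that uniformly in $x$,

$$
\mathbb P\big(|f_{\tilde\vartheta}(x)-f_\vartheta(x)|>\kappa\big)\le2e^{-c\kappa^2\ln^2N}.
$$

For large $N$, some grid point therefore approximates $f_\vartheta$ within $\kappa$ at all training inputs, and also outside a set of $\mu$-measure at most $N^{-a}$.

Suppose that $\vartheta$ interpolates and $\mathcal E(\vartheta)\le N^{-a}$. For this grid point, the set $\{|f_{\tilde\vartheta}-f^*|>2\kappa\}$ has measure at most $(1+\kappa^{-2})N^{-a}$ and contains at least $(1-\eta)N$ training inputs. The probability that any grid point has both properties is at most

$$
N^{(\gamma/2+o(1))N}\;2^N\,\big((1+\kappa^{-2})N^{-a}\big)^{(1-\eta)N}\longrightarrow0 .\qquad∎
$$
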